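# An elementary proof of the dual representation of gain–loss hedging in discrete time

Claude

*Autonomous unpublished manuscript*

Pınar showed that, in a finite-horizon, discrete-time market with integrable prices and no $\lambda$-gain–loss opportunity, the gain–loss hedging value of a non-negative integrable European claim is its largest expectation under the martingale measures whose densities, after scaling, lie between $1$ and $\lambda$. This note gives a short proof on an arbitrary probability space, including attainment of the maximum. An optimal density is constructed from one scalar inequality, as an almost sure limit of scaled and truncated hedging errors. No duality theorem, separation theorem or compactness argument is used.

**Keywords:** European claims; gain–loss hedging; dual representation; martingale measures; quadratic smoothing

## 1. Introduction

A seller who superhedges a European claim accepts no shortfall at maturity, and in an incomplete market this protection can be expensive. The gain–loss criterion of Bernardo and Ledoit [1] asks for less: the expected surplus of the hedge must be at least $\lambda$ times its expected shortfall, for a chosen $\lambda\ge1$. The infimum of the initial capitals that meet this requirement is the gain–loss hedging value. The main theorem of Pınar [11, Theorem 3] expresses this value as a maximum over martingale measures, for non-negative integrable claims in discrete-time markets with integrable prices and no $\lambda$-gain–loss opportunity.

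The difficulty is to produce a martingale measure with prescribed bounds on its density. In [11] this is done by Lagrange duality in function spaces, with a multiplier for each date and a Slater condition. The shortest earlier route that we know is that of Biagini and Pınar [3, Theorems 2.6 and 3.3]. They apply the Fenchel duality theorem on $L^1$, for simple bounded strategies, and their result on random endowments yields the harder half of the representation. Both arguments leave the existence of the density to a duality theorem, and so to Hahn–Banach separation and the identification of the dual of $L^1$. A related existence criterion is due to Berti, Pratelli and Rigo [2]. General good-deal pricing theorems are given by Jaschke and Küchler [9] in topological vector spaces, and by Cherny [4] under a weak compactness assumption.

In the present note we prove the theorem of [11] in full, using only basic properties of expectations and conditional expectations. We round off the corner of the gain–loss function and take a maximizing sequence for the resulting expected utility. One inequality is then used twice. At the midpoint of two successive terms, it shows that the marginal utilities converge. At a small perturbation of one term, it shows that their limit is the required density. All dates are treated at once, and the same construction gives both the equality of the two values and attainment of the maximum.

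The ingredients have precedents. Rogers [12] obtained martingale measures from marginal utilities, and Coelho [5] gives a one-period version with a potential of bounded derivative. Those proofs first find an optimal portfolio, which we do not need. The smoothing is that of Huber [7] and Moreau [10], and the midpoint step is modelled on the usual proof of the projection theorem in Hilbert space. The statements proved below are known or follow from standard duality; the contribution is the direct proof.

## 2. Background

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space with a filtration $\{\mathcal F_t\}_{t=0,\dots,T}$, where $\mathcal F_0$ is trivial. There is a risk-free asset of constant price one, and there are $d$ risky assets whose prices $S_t\in\mathbb R^d$ are adapted and integrable. We write $\mathbb E$ for expectation under $\mathbb P$, $L^1$ for $L^1(\Omega,\mathcal F_T,\mathbb P)$, and $z_\pm=\max\{0,\pm z\}$. Relations between random variables hold almost surely.

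A self-financing portfolio is determined by its initial value $x$ and its predictable, $\mathbb R^d$-valued process $\xi$ of risky holdings [6, Chapter 5]. Its value at time $t$ is $x+G_t(\xi)$, where

$$
G_t(\xi)=\sum_{k=1}^t\xi_k\cdot(S_k-S_{k-1}),\qquad G_0(\xi)=0 .
$$

The terminal gains of bounded predictable processes form a linear subspace $K$ of $L^1$.

For unbounded $\xi$, integrability of the prices does not ensure that $G_T(\xi)$ has an expectation. We therefore let $\Xi$ be the set of all predictable $\xi$ for which at least one of $G_T(\xi)_+$ and $G_T(\xi)_-$ is integrable. These are exactly the strategies for which the gain–loss expectations in [11] are defined, possibly with an infinite value. The proofs apply unchanged to any smaller class containing the bounded strategies, such as those with integrable gains or those with integrable losses.

The following standard fact [8] takes care of unbounded strategies. We include its proof.

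**LEMMA 1** *Let $\mathbb Q$ be a probability measure with bounded density with respect to $\mathbb P$, under which $S$ is a martingale. For every $\xi\in\Xi$, the gain $G_T(\xi)$ is $\mathbb Q$-integrable and $\mathbb E^{\mathbb Q}[G_T(\xi)]=0$.*

*Proof* Write $G_t=G_t(\xi)$. After changing the sign of $\xi$ if necessary, $(G_T)_-$ is $\mathbb Q$-integrable. Suppose that $(G_t)_-$ is $\mathbb Q$-integrable for some $t\ge1$. Then $\mathbb E^{\mathbb Q}[G_t\mid\mathcal F_{t-1}]$ is defined. By the martingale property it equals $G_{t-1}$ on each event $\{|\xi_t|+|G_{t-1}|\le n\}\in\mathcal F_{t-1}$, and hence almost surely. Thus $(G_{t-1})_-\le\mathbb E^{\mathbb Q}[(G_t)_-\mid\mathcal F_{t-1}]$ is $\mathbb Q$-integrable, and $\mathbb E^{\mathbb Q}[G_t]=\mathbb E^{\mathbb Q}[G_{t-1}]$ in $(-\infty,+\infty]$. Backward induction gives $\mathbb E^{\mathbb Q}[G_T]=G_0=0$. ■

## 3. Gain–loss opportunities and martingale densities

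Fix $\lambda\ge1$ and put

$$
u(z)=z_+-\lambda z_-=\min_{1\le y\le\lambda}yz,\qquad z\in\mathbb R. \tag{1}
$$

This function is positively homogeneous, with slopes $\lambda$ and $1$. A *$\lambda$-gain–loss opportunity* ($\lambda$-GLO) is a strategy $\xi\in\Xi$ with $\mathbb E[u(G_T(\xi))]>0$. The market is *$\lambda$-GLO-free* if there is none.

By a *weight* we mean an $\mathcal F_T$-measurable random variable with values in $[1,\lambda]$. The next lemma is the central step.

**LEMMA 2** *Let $C\subset L^1$ be a non-empty convex cone with $\mathbb E[u(Z)]\le0$ for all $Z\in C$. Then there is a weight $\eta$ with $\mathbb E[\eta Z]\le0$ for all $Z\in C$.*

*Proof* Let $g(z)$ be the point of $[1,\lambda]$ nearest to $-z$, and set

$$
U(z)=\min_{1\le y\le\lambda}\,(y^2+2yz)=g(z)^2+2g(z)z .
$$

For all real $w$ and $z$,

$$
\big(g(w)-g(z)\big)^2+2g(w)(w-z)\le U(w)-U(z). \tag{2}
$$

Indeed, the right side minus the left side equals $2\big(g(w)-g(z)\big)\big(g(z)+z\big)$. This is non-negative, because $g(z)=1$ when $g(z)+z>0$ and $g(z)=\lambda$ when $g(z)+z<0$.

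By (1) we have $2u\le U\le2u+\lambda^2$, so $m=\sup_{Z\in C}\mathbb E[U(Z)]$ is finite. Choose $Z_n\in C$ with $\mathbb E[U(Z_n)]\ge m-4^{-n}$, and put $\eta_n=g(Z_n)$. Taking expectations in (2) gives

$$
\mathbb E\big[(g(W)-\eta_n)^2\big]+2\,\mathbb E\big[g(W)(W-Z_n)\big]\le4^{-n}\qquad\text{for all }W\in C. \tag{3}
$$

First take $W=(Z_n+Z_{n+1})/2$, and add the inequalities (3) for $n$ and $n+1$. The second terms cancel. Since $(a-b)^2\le2a^2+2b^2$, we obtain

$$
\mathbb E\big[(\eta_{n+1}-\eta_n)^2\big]\le2\,(4^{-n}+4^{-n-1})\le4^{1-n}.
$$

Hence $\mathbb E\big[\sum_n|\eta_{n+1}-\eta_n|\big]\le\sum_n2^{1-n}<\infty$, and $\eta_n$ converges almost surely to a weight $\eta$.

Next fix $Z\in C$ and take $W=Z_n+2^{-n}Z$. Dropping the square in (3) gives

$$
\mathbb E\big[g(Z_n+2^{-n}Z)\,Z\big]\le2^{-n-1}.
$$

As $|g(Z_n+2^{-n}Z)-\eta_n|\le2^{-n}|Z|$, the integrand converges to $\eta Z$. Its absolute value is at most $\lambda|Z|$, so dominated convergence yields $\mathbb E[\eta Z]\le0$. ■

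For a weight $\eta$, let $\mathbb Q_\eta$ be the probability measure with density $\eta/\mathbb E[\eta]$; it is equivalent to $\mathbb P$. The set $\mathcal P(\lambda)$ of [11] consists of those $\mathbb Q_\eta$ under which $S$ is a martingale. Since $K$ contains $\pm\mathbf 1_A(S^i_t-S^i_{t-1})$ for every asset $i$, date $t\ge1$ and event $A\in\mathcal F_{t-1}$, every weight satisfies

$$
\mathbb E[\eta G]\le0\ \text{ for all }G\in K\quad\Longrightarrow\quad\mathbb Q_\eta\in\mathcal P(\lambda). \tag{4}
$$

In passing, this recovers the other duality result of [11], its Theorem 2.

**THEOREM 1** *In the setting of Section 2, absence of a $\lambda$-GLO is equivalent to $\mathcal P(\lambda)\ne\emptyset$.*

*Proof* If there is no $\lambda$-GLO, apply Lemma 2 with $C=K$ and use (4). Conversely, if $\mathbb Q_\eta\in\mathcal P(\lambda)$, then (1) and Lemma 1 give $\mathbb E[u(G_T(\xi))]\le\mathbb E[\eta\,G_T(\xi)]=0$ for all $\xi\in\Xi$. ■

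## 4. The dual representation of the hedging value

Let $H\in L^1$ be a non-negative claim. Call $x\in\mathbb R$ *feasible* if

$$
\mathbb E\big[u(x+G_T(\xi)-H)\big]\ge0\quad\text{for some }\xi\in\Xi .
$$

The *gain–loss hedging value* $v^{gl}$ is the infimum of the feasible numbers. Following [11], the claim is called *$\lambda$-attainable* when $0\le v^{gl}<\infty$.

Assume that the market is $\lambda$-GLO-free, and write $v=v^{gl}$. We show in turn that $H$ is $\lambda$-attainable, that no measure in $\mathcal P(\lambda)$ prices it above $v$, and that one of them prices it at $v$.

*Attainability.* Both slopes of $u$ are at least one and $H\ge0$. Therefore, for $x<0$ and $\xi\in\Xi$,

$$
\mathbb E\big[u(x+G_T(\xi)-H)\big]\le x+\mathbb E\big[u(G_T(\xi))\big]<0,
$$

so no negative number is feasible. For $x\ge0$, (1) gives $u(x-H)\ge x-\lambda H$, so $x=\lambda\mathbb E[H]$ is feasible with $\xi=0$. Thus $0\le v\le\lambda\mathbb E[H]$.

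*The upper bound on expectations.* Let $\mathbb Q_\eta\in\mathcal P(\lambda)$, and let $x$ be feasible with strategy $\xi$. By (1) and Lemma 1,

$$
0\le\mathbb E\big[u(x+G_T(\xi)-H)\big]\le\mathbb E\big[\eta\,(x+G_T(\xi)-H)\big]=\mathbb E[\eta]\,\big(x-\mathbb E^{\mathbb Q_\eta}[H]\big).
$$

Taking the infimum over feasible $x$ gives $\mathbb E^{\mathbb Q_\eta}[H]\le v$.

*A measure attaining the bound.* No $x<v$ is feasible, and $u$ is Lipschitz. Letting $x\uparrow v$, we get

$$
\mathbb E\big[u(v+G-H)\big]\le0\qquad\text{for all }G\in K. \tag{5}
$$

Consider the convex cone

$$
C=\{\,s(v-H)+G : s\ge0,\ G\in K\,\}\subset L^1 .
$$

Every $Z=s(v-H)+G$ in $C$ satisfies $\mathbb E[u(Z)]\le0$. For $s=0$ this is the absence of a $\lambda$-GLO, and for $s>0$ it is (5) applied to $G/s$ and multiplied by $s$. Let $\eta$ be the weight given by Lemma 2. Since $K\subset C$, (4) shows that $\mathbb Q_\eta\in\mathcal P(\lambda)$. Since $v-H\in C$, we have $\mathbb E^{\mathbb Q_\eta}[H]\ge v$, and equality follows from the preceding step.

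These three steps establish the main theorem of [11].

**THEOREM 2** *Let $\lambda\ge1$, and suppose that the market of Section 2 is $\lambda$-GLO-free. Then every non-negative claim $H\in L^1$ is $\lambda$-attainable, and*

$$
\inf\Big\{x\in\mathbb R\ \Big|\ \exists\,\xi\in\Xi:\ \mathbb E\big[(x+G_T(\xi)-H)_+-\lambda\,(x+G_T(\xi)-H)_-\big]\ge0\Big\}=\max_{\mathbb Q\in\mathcal P(\lambda)}\mathbb E^{\mathbb Q}[H].
$$

We close with a small market in which the construction can be followed by hand.

*Example 1* Take $T=d=1$ and $\lambda=2$. Let $S_0=1$, let $S_1$ equal $0$, $1$ or $2$ with equal probabilities, and let $H=(S_1-1)_+$. The set $\mathcal P(2)$ consists of the vectors $(q,1-2q,q)$ with $1/4\le q\le2/5$. Hence $v^{gl}=2/5$, whereas superhedging costs $1/2$.

Starting with capital $2/5$ and holding half a share leaves the hedging error $(-1/10,\,2/5,\,-1/10)$. Twenty times this error is the element $Z=(-2,8,-2)$ of $C$, and truncating $-Z$ to $[1,2]$ gives $\eta=g(Z)=(2,1,2)$. We have $\mathbb E[\eta W]=0$ for every $W\in C$, so $\mathbb E[U(W)]\le\mathbb E[\eta^2]=\mathbb E[U(Z)]$. We may therefore take $Z_n=Z$ for all $n$ in Lemma 2, and normalizing $\eta$ gives the optimal measure $(2/5,1/5,2/5)$.
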